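\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newenvironment{tab}{\begin{tabbing}
MMM\=aaa\=aaa\=aaa\=aaa\=aaa\= \kill}{\end{tabbing}}
\newcommand{\sv}[1]{\mbox{\texttt{#1}}}
\newcommand{\pv}[1]{\mbox{\textsl{#1}}}
\newcommand{\kw}[1]{\mbox{\textbf{#1}}}
\newcommand{\nul}{\kw{null}}
\newcommand{\CAS}{\mathrm{CAS}}
\newcommand{\lb}{[\![\,}
\newcommand{\rb}{\,]\!]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bf Wait-free Dynamic Hash Tables\\ without Per-Entry Overhead}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Gao, Groote and Hesselink designed a lock-free hash table with open
addressing that can grow and shrink. Its updates can starve, and $P$
processes can keep in the order of $P$ tables allocated. We give a
linearizable wait-free table with the same four operations, using single-word
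read, write, compare-and-swap and swap.

We consider runs of at most $N$ operations, with words of $\Theta(\log N)$
bits. An adversary chooses the operations and the schedule adaptively, but
does not see the random bits. Put $Z=P^5N^\delta$ for any fixed $\delta>0$.
With high probability in $N$, every operation takes $O(1)$ steps, and at every
moment the $n$ current one-word items occupy $n+O(\sqrt{nZ}+Z)$ words. The
load factor is thus $1-o(1)$ when $n\gg Z$, also during resizing and when
processes have halted.

The result comes from a general transformation of sequential dictionaries.
For fixed capacity $n$, $n^{1+\Theta(1)}$ addresses, polynomially long runs
and $P\le n^{1/6}$, the transformation also gives, with high probability,
$O(k)$ steps and $O(\log^{(k)}n)$ wasted bits per item. This trade-off is
optimal even for sequential tables.
\end{abstract}

\medbreak\noindent
{\it Keywords \& Phrases:} {\sf Hash tables, Wait-free, Open addressing,
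Succinct data structures}

\section{Introduction}

A hash table shared by asynchronous processes ought to be as fast and as
compact as one with a single user. Sequential tables can perform every
operation in constant time with high probability, with almost no memory beyond
the items themselves \cite{BFKKL,BKZ}. Known non-blocking tables pay for
concurrency in both time and space. We show that the price can be reduced to a
constant factor in time and a lower-order term in space, provided that the
table is large compared with the number of processes, runs have polynomial
length, and the scheduler does not see the hash functions.

\subsubsection*{Lock-free and wait-free objects}

An implementation is \emph{linearizable} if each operation appears to take
effect at one moment between its call and its return \cite{HeW}. It is
\emph{lock-free} if continued activity always completes some operation. It is
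\emph{wait-free} if each operation ends after finitely many steps of its own
process \cite{Her}. We aim at more than finiteness: the number of steps should
not depend on the number of processes, on the size of the table, or on the
contention for an address.

\subsubsection*{Concurrent hash tables}

Gao, Groote and Hesselink \cite{GGH} proved the correctness of a lock-free
resizable table with open addressing and one tag bit per entry. Its updating
operations are not wait-free, and a single operation may have to migrate the
whole table. Delayed processes keep obsolete tables alive, so that the memory
bound is $O(PM)$ for tables of size $M$.

Purcell and Harris \cite{PH} avoid periodic rebuilding, at the price of extra
words in every entry. Shalev and Shavit \cite{ShS} gave a lock-free extensible
table with chaining. There are wait-free resizable tables \cite{FKR,LZS},
which reach the items through pointers and do not aim at a load factor near
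one. The history-independent lock-free table of \cite{ABFOS} needs room for
two keys in every entry.

The closest recent work is by Attiya, Oshman and Schiller \cite{AOS}. Their
linear-probing table has a fixed size $M$, is lock-free with wait-free
lookups, and reuses deleted entries. Each entry carries $O(1)$ extra bits with
LL/SC, or $\min(\log M,\log P)+O(1)$ extra bits with compare-and-swap. For
runs with at most $(1-1/x)M$ insertions, in which no two insertions of the
same key overlap, the expected amortized time is $O(x^2)$ plus the contention
per key.

\subsubsection*{Performance and comparison}

Section \ref{interface} gives the model in full. In short, a run has at most
$N$ operations, a word has $\Theta(\log N)$ bits and can hold an item, and the
adversary is adaptive but does not see the random bits. We fix constants
$0<\delta<1$ and $\gamma\ge1$ and put
\[ Z=P^5N^\delta . \]

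\begin{theorem}\label{open}
In this model there is a linearizable hash table in which every operation ends
within $O(Z)$ steps of its own process. With probability at least
$1-N^{-\gamma}$, every operation of the run takes $O(1)$ steps, and at every
moment at most
\[ n+O(\sqrt{nZ}+Z) \]
words are in use, where $n$ is the number of items at that moment.
\end{theorem}

The bulk of this memory is one array of bare items, stored by open addressing
and accessed only by reads and writes. With a compressed representation one
can approach the information-theoretic bound. We write $\log^{(k)}$ for the
$k$-fold logarithm, taken to be at least $1$.

\begin{theorem}\label{succinct}
In the same model, let $n\le N\le n^{O(1)}$, $P\le n^{1/6}$ and
$1\le k\le\log^*n$. Let there be $U=n^{1+\Theta(1)}$ addresses, and let values
have $\nu=O(\log n)$ bits. There is a linearizable wait-free table for at most
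$n$ items such that, with probability at least $1-N^{-\gamma}$, every
operation takes $O(k)$ steps and the memory in use never exceeds
\[ \log_2\binom{U}{n}+n\nu+O(n\log^{(k)}n) \quad\mbox{bits.} \]
\end{theorem}

For such $U$, a sequential dictionary with $O(\log^{(k)}n)$ wasted bits per
key already needs expected time $\Omega(k)$ \cite{LLYZ}.

Compared with \cite{GGH} and \cite{AOS}, Theorem \ref{open} makes all
operations wait-free and removes the metadata from the entries. Its time bound
holds for each single operation, at any contention, and does not deteriorate
as the load factor approaches one. The factor $P$ in the memory bound of
\cite{GGH} is replaced by additive terms. We know of no earlier non-blocking
table with a constant time bound and $(1+o(1))n$ words, and of no earlier one
that is proved to be succinct.

These gains have a price. The term $Z$ dominates for small tables. We use
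counters that must not overflow, whereas \cite{AOS,GGH} allow arbitrarily long
runs. The $O(1)$ time bound and the space bound are not claimed for a
scheduler that knows the hash functions. Finally, \pv{find} writes to shared
memory, and we count steps rather than hardware delays due to contention.

\subsubsection*{Ideas and their origins}

An address that is in demand is represented by a one-word \emph{cell}, on
which an operation is a single machine instruction. Time is divided into long
epochs. In each epoch, the cells of the previous one are merged into a number
of sequential dictionaries, and every operation contributes a few steps to
this work.

Two problems then arise. First, merging is done in place, so that a delayed
process can write an obsolete word at any later time, and the word has no bit
to protect it. We let such writes happen, and keep the true contents of a
threatened word elsewhere until the threat has passed. Second, timing can
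reveal the hash functions to the adversary. We arrange that everything it
observes is independent of them, unless a time bound has already failed.

Most ingredients are known. Announcing and helping are from \cite{Her}, and
buffering of updates is used in \cite{DM,OCGO}. Tries of constant depth appear
in \cite{TY}, and splitting a table by one Feistel round in \cite{ANS}.
Computing results first and copying them afterwards is the idempotent
execution of \cite{KPS}. Our announcements of writes resemble hazard pointers
\cite{Mic}, and cells are recycled incrementally as in \cite{AGW,BW}. Our
contribution is a combination that solves the two problems above with constant
overhead per operation.

\subsubsection*{Overview of the paper}

Section \ref{interface} fixes the interface and the model. Section
\ref{algorithm} states the general transformation and gives its code. Section
\ref{safety} proves linearizability and bounds the auxiliary memory. Section
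\ref{progress} proves the time and space bounds and derives the two theorems.
Section \ref{conclusions} lists what remains open.

\section{The interface}\label{interface}

Addresses are the numbers $0,\dots,U-1$, where $U$ is a power of two. An
\emph{item} is an address together with a value, and fits in one word. The
table implements a map $\sv{X}$ that gives each address a value or \nul.
Initially it is \nul\ everywhere. The operations are those of \cite{GGH},
with the address as an explicit argument. Each amounts to one atomic
instruction on the imaginary word $\sv{X}(a)$:
\begin{center}
\begin{tabular}{ll}
$\pv{find}(a)$ & read it and return the result;\\
$\pv{delete}(a)$ & swap \nul\ into it and report whether it held a value;\\
$\pv{insert}(a,v)$ & compare-and-swap (CAS) from \nul\ to $v$ and report success;\\
$\pv{assign}(a,v)$ & write $v$.
\end{tabular}
\end{center}
We therefore implement one procedure $\pv{apply}(a,\pv{instr})$. Apart from
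\pv{instr} itself, it uses only read, write and CAS. If \pv{assign} is not
offered, as in \cite{AOS}, swap is not needed at all. A deletion then finds
the value $v$ and, if $v\ne\nul$, applies CAS from $v$ to \nul. When this
fails, $\sv{X}(a)$ has been \nul\ in between, and the deletion reports failure.

There are $P\ge2$ asynchronous processes, any of which may halt. A \emph{step}
is one word-RAM instruction, private or shared. A \emph{run} starts after the
data structure has been set up and contains at most $N$ operations, where
$N\ge P$ is known and sufficiently large. A word has $w=\Theta(\log N)$ bits,
enough for a counter together with a pointer.

The \emph{adversary} decides which process takes the next step and which
operation an idle process calls. It knows its earlier decisions, all results
returned so far, and the steps at which they were returned. It does not see
the random bits or the internal memory accesses.

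The memory consists of a \emph{control area} of fixed size, in which we also
count the private variables, and one extensible array \sv{table}. The words
\emph{in use} are the control area, an initial segment of \sv{table}, and any
further words that a delayed process is about to access. All other words hold
no information and are not accessed.

\section{The algorithm}\label{algorithm}

Every process $p$ has two \emph{threads}, each with its own private variables.
The \emph{client} executes the operations. The \emph{helper} is a coroutine
that advances only when the client lends it steps.

\subsection{Hashing}

Let $K$ and $S$ be the powers of two with $N^{\delta/4}\le K<2N^{\delta/4}$
and $P^2\le S<2P^2$. Put
\[ b=PK^2,\qquad B=Sb,\qquad m(n)=n/S+K\sqrt{n/S}+11b . \]
We assume $U\ge SK$, since otherwise a plain array of $U$ words implements
\sv{X}.

Take a prime $\pi$ between $U$ and $2U$ and a large even constant $\kappa$.
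Let $f$ be a random polynomial of degree below $\kappa$ over $\mathbb Z_\pi$.
Address $a$ belongs to the \emph{shard}
\[ \pv{sh}(a)=\bigl(a+f(\lfloor a/S\rfloor)\bigr)\bmod S . \]
Each shard contains exactly one address with a given quotient
$\lfloor a/S\rfloor$. It therefore stores its items under their quotients, and
we leave this translation implicit.

Each shard is an independent instance of a randomized sequential dictionary
$D$ for $U/S$ addresses. Its operations are $\pv{lookup}(a)$ and
$\pv{update}(a,v)$, where $v=\nul$ means deletion. We say that $D$ has time
$t\le N$, nondecreasing space function $\sigma$, and capacity $m^*\le\infty$
if it satisfies the following.
\begin{description}
\item[\pv{Ax1:}] The state of $D$ is an array of words, with the length in word
$0$. Only words below the length are read, and when the length grows the new
words are written. Lookups are deterministic and do not change the state.
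\item[\pv{Ax2:}] The answers are always correct, and every operation takes
$O(tw)$ steps.
\item[\pv{Ax3:}] Fix any sequence of at most $N^4$ updates during which there
are never more than $m^*$ items. With probability at least $1-N^{-\gamma-5}$,
each update takes at most $t$ steps and, in each state reached, every lookup
takes at most $t$ steps and the length is at most $\sigma(m)$, where $m$ is
the number of items.
\end{description}

\begin{theorem}\label{main}
For every such $D$, the algorithm below has the following properties.
\begin{enumerate}
\item[(a)] Every run is linearizable, and every operation ends within $O(tZ)$
steps of its own process.
\item[(b)] Let $n$ denote the current number of items of \sv{X}, and let the
adversary keep $m(n)\le m^*$. With probability at least $1-N^{-\gamma}$, every
operation takes $O(t)$ steps, and at every moment at most
$S\,\sigma(m(n))+O(tZ)$ words are in use.
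\end{enumerate}
\end{theorem}

\subsection{Tagging of words}

A shared counter \sv{epoch}, initially $2$, is only ever incremented.
\emph{Epoch} $e$ is the period during which it equals $e$.

The command ``\kw{guarded} $C$ \kw{end}'' reads \sv{epoch} into the private
variable $e$, called the \emph{guard}, and executes $C$. After each shared
access of $C$, the thread reads \sv{epoch} again and abandons $C$ if the value
has changed. Hence all accesses of $C$ take place in epoch $e$, except
possibly the last one performed. We call such an access \emph{late}. The
result of a late read is never used.

The \emph{block} $\lb C\rb_\theta$ executes $C$ and then idles until exactly
$\theta$ steps of the thread have been spent. It also idles when $C$ is
abandoned. If $C$ needs more than $\theta$ steps it continues, and we say that
the block \emph{overruns}. Every block is followed by one more check of the
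guard. We use budgets $\lambda=\Theta(t)$ and $\tau=\Theta(tb)$, and a number
$h=\Theta(t)$. Their constants are chosen in Section \ref{progress}.

Some words of the control area are pairs of an epoch number, the \emph{tag},
and a pointer. For epoch $e$, such a word counts as empty unless its tag is
$e$, so it never needs clearing. Under guard $e$ it is filled by
\begin{tab}
\> $\kw{proc}\ \pv{fill}(x,y)=$\\
\>\> $\kw{loop}\ \ (g,z):=x$ ;\\
\>\>\> $\kw{if}\ g=e\ \kw{then return}\ z\ \kw{end}$ ;\\
\>\>\> $\CAS(x,(g,z),(e,y))$\\
\>\> \kw{end} .
\end{tab}
A \emph{trie} has nodes of $K$ tagged words and is searched with the base-$K$
digits of a word. Its depth is $\lceil w/\log_2K\rceil=O(1)$.

\subsection{Data structure}

Word $x$ of shard $i$ has its place at $\sv{table}[xS+i]$. Everything else is
in the control area. Each structure below that has an index $e$ exists in two
copies, and guard $e$ writes only to copy $e\bmod2$. A thread takes trie nodes
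and list records consecutively from its own pools in that copy, and starts
again at the beginning of these pools for every new guard value.

\begin{itemize}
\item A \emph{cell} $c$ has a word $\sv{val}[c]$ for a value or \nul, and a
counter $\sv{stamp}[c]$. Every thread owns a pool of cells.
\item The shared trie $T_e$ maps addresses to cells. We write $T_e(a)=\bot$
if $a$ has no entry. Procedure $\pv{enter}(a,c)$ follows the path of $a$ in
$T_e$ and calls \pv{fill} at every level. It offers an unused node at each
inner level and $c$ at the last level, and returns the result of the last call.
\item Process $p$ announces its address in $\sv{ann}[p]$. The word
$\sv{reply}[p]$ holds the number of its operation, paired with a cell or
$\bot$.
\item For each $e$ and each shard, every thread has a \emph{log}. This is a
linked list of addresses with a tagged head. The thread adds an address by
writing first the record and then the head.
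\item For each $e$ and each shard, every helper has an \emph{overlay}. This is
a trie, written only by that helper, from indices $x$ to records $(x,v)$. The
records are also linked in a list with a tagged head. A record says that word
$x$ of the shard is to be $v$. Records at or beyond the resulting length of
the shard are ignored.
\item The tagged words $\sv{claim}_e[i]$ and $\sv{win}_e[i]$ hold process
numbers. The helper named in $\sv{win}_e[i]$ is the \emph{winner} of shard $i$
in epoch $e$, and $\Delta_e^i$ denotes its overlay.
\item The word $\sv{haz}[p]$ holds the index in \sv{table} at which helper $p$
is about to write, or has last written.
\end{itemize}
Under guard $e$, the function $\pv{load}(i,x)$ finds $\Delta_{e-1}^i$ through
$\sv{win}_{e-1}[i]$. It returns $\Delta_{e-1}^i(x)$ if this is defined, and
$\sv{table}[xS+i]$ otherwise. It takes $O(1)$ steps.

Initially, \sv{table} holds $S$ empty instances of $D$, and
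$\sv{win}_1[i]=(1,1)$. All other tags are $0$, so that the tries, logs and
overlays are empty. The words $\sv{ann}[p]$ and $\sv{haz}[p]$ are $0$, and
$\sv{reply}[p]$ pairs $0$ with an arbitrary cell.

\subsection{Primary procedures}

Shared variables are in typewriter font. Line numbers are only for reference:
a line is not atomic.

\subsubsection{Procedure \pv{apply}}

The client keeps private variables $s$, \pv{last} and \pv{count} between
calls. They are initially $0$.
\begin{tab}
\> $\kw{proc}\ \pv{apply}(a,\pv{instr})=$\\
1: \>\> $g:=\sv{epoch}$ ;\\
\>\> $\kw{if}\ g=\pv{last}\ \kw{then}\ \pv{count}\sv{++}\
\kw{else}\ \pv{last}:=g\ ;\ \pv{count}:=1\ \kw{end}$ ;\\
2: \>\> $\kw{while}\ \pv{count}>B\ \land\ \sv{epoch}=\pv{last}\ \kw{do}$
one step of the helper \kw{end} ;\\
3: \>\> $s\sv{++}\ ;\ \sv{ann}[p]:=a\ ;\ \sv{reply}[p]:=(s,\bot)$ ;\\
4: \>\> $\kw{guarded}\ \pv{serve}(p)\ \kw{end}\ ;\
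\kw{guarded}\ \pv{serve}(p)\ \kw{end}$ ;\\
5: \>\> $(s,c):=\sv{reply}[p]$ ; $r:=$ the result of \pv{instr} on
$\sv{val}[c]$ ;\\
6: \>\> $h$ steps of the helper ; $\kw{return}\ r$ .
\end{tab}
Lines 1 and 2 limit the number of operations of a process in one epoch. With
high probability, the body of the loop is never executed.

\subsubsection{Procedure \pv{serve}}

This procedure gives process $q$ a cell. It calls \pv{locate} even when $q$
already has one, because this carries the cell of a delayed process into the
current epoch.
\begin{tab}
\> $\kw{proc}\ \pv{serve}(q)=$\\
7: \>\> $(s',z):=\sv{reply}[q]\ ;\ a:=\sv{ann}[q]$ ;\\
8: \>\> $c:=\pv{locate}(a)$ ;\\
9: \>\> $\kw{if}\ z=\bot\ \kw{then}\
\CAS(\sv{reply}[q],(s',\bot),(s',c))\ \kw{end}$ .
\end{tab}

\subsubsection{Procedure \pv{locate}}

An address keeps its cell from the previous epoch if it had one. Otherwise its
value is fetched from its shard.
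\begin{tab}
\> $\kw{proc}\ \pv{locate}(a)=$\\
10: \>\> $c:=T_e(a)\ ;\ \kw{if}\ c\ne\bot\ \kw{then return}\ c\ \kw{end}$ ;\\
11: \>\> $c:=T_{e-1}(a)$ ;\\
12: \>\> $\lb$ add $a$ to this thread's log for $e$ and $\pv{sh}(a)$ ;\\
\>\>\> $\kw{if}\ c=\bot\ \kw{then}\ v:=\pv{lookup}(a)$, reading by \pv{load}
\kw{end} $\rb_\lambda$ ;\\
13: \>\> $\kw{if}\ c\ne\bot\ \kw{then}\ \CAS(\sv{stamp}[c],e-1,e)$\\
14: \>\> $\kw{else}\ c:=\pv{newCell}()\ ;\ \sv{stamp}[c]:=e\ ;\
\sv{val}[c]:=v\ \kw{end}$ ;\\
15: \>\> $\kw{return}\ \pv{enter}(a,c)$ .
\end{tab}

\subsection{Memory management and concurrent merging}

\subsubsection{Procedure \pv{newCell}}

A thread keeps its free cells on a private stack and its other cells in a
private queue. To \emph{inspect} a nonempty queue under guard $e$, it reads
the stamp of the first cell. If the stamp is at most $e-2$, the cell is moved
to the stack. Otherwise it is moved to the rear of the queue. Procedure
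\pv{newCell} inspects twice, then moves a cell from the stack to the queue and
returns it. When a call $\pv{locate}(a)$ obtains a cell in this way, the cell
\emph{belongs to} $a$ until the read of the inspection that frees it.

\subsubsection{The helper}

The helper of $p$ first serves all processes. It then merges the shards that
it can claim, and finally those that other helpers have claimed but not
finished.
\begin{tab}
\> \kw{loop guarded}\\
16: \>\> $\kw{for}\ q:=1\ \kw{to}\ P\ \kw{do}\ \pv{serve}(q)\ \kw{end}$ ;\\
17: \>\> $\kw{for}\ i:=0\ \kw{to}\ S-1\ \kw{do}$\\
\>\>\> $\kw{if}\ \pv{fill}(\sv{claim}_e[i],p)=p\ \kw{then}\ \pv{merge}(i)\
\kw{end end}$ ;\\
18: \>\> $\kw{for}\ i:=0\ \kw{to}\ S-1\ \kw{do}$\\
\>\>\> \kw{if} the tag of $\sv{win}_e[i]$ is not $e$
$\kw{then}\ \pv{merge}(i)\ \kw{end end}$ ;\\
19: \>\> $\CAS(\sv{epoch},e,e+1)$\\
\> \kw{end end} .
\end{tab}
We call one iteration of the outer loop a \emph{pass}. After a pass with guard
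$e$ we have $\sv{epoch}>e$. A helper thus makes at most one pass for each
guard value, and in it merges each shard at most once.

\subsubsection{Procedure \pv{merge}}

\begin{tab}
\> $\kw{proc}\ \pv{merge}(i)=$\\
20: \>\> $\lb\ \pv{batch}:=$ the list of pairs $(a,\sv{val}[T_{e-1}(a)])$, for
the entries $a$\\
\>\>\>\> of the $2P$ logs for $e-1$ and $i$ that have $T_{e-1}(a)\ne\bot$ ;\\
21: \>\>\> $H:=\{\sv{haz}[1],\dots,\sv{haz}[P]\}$ ;\\
22: \>\>\> $\kw{for}\ (x,v)\in\Delta_{e-1}^i\ \kw{do}\
\sv{haz}[p]:=xS+i\ ;\ \sv{table}[xS+i]:=v\ \kw{end}$ ;\\
23: \>\>\> $\kw{for}\ (a,v)\in\pv{batch}\ \kw{do}\ \pv{update}(a,v)\
\kw{end}$ ;\\
24: \>\>\> \kw{for} $xS+i\in H$, with $x$ below the new length and not in the
overlay, \kw{do}\\
\>\>\>\> add $(x,\pv{load}(i,x))$ to the overlay \kw{end} $\rb_\tau$ ;\\
25: \>\> $\pv{fill}(\sv{win}_e[i],p)$ .
\end{tab}
In lines 23 and 24 the helper works on its own overlay for $e$ and $i$. All
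writes of $D$ go to this overlay. Reads of $D$ consult it first and use
\pv{load} otherwise. Line 22, which copies the result of the previous epoch,
is the only place where \sv{table} is written.

\section{Correctness (Safety)}\label{safety}

This section applies to all runs and all outcomes of the random choices. We
treat the pools as unlimited until Section \ref{memory}, where we bound them.

\subsection{Main properties}

We regard \sv{X} as an auxiliary variable: when line 5 applies \pv{instr} to
$\sv{val}[c]$, it also applies it to $\sv{X}(a)$.

Let $D_2^i$ be the initial state of shard $i$. Let $D_{e+1}^i$ arise from
$D_e^i$ by the updates of the winner of shard $i$ in epoch $e$. Together the
states $D_e^i$ represent a map $M_e$ on the addresses. Let $R_e$ be the set of
addresses $a$ with $T_e(a)\ne\bot$ at the end of epoch $e$, and
$R_1=\emptyset$. A late CAS may add an address to $T_e$, but not to $R_e$.
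During epoch $e$, we define $\pv{home}(a)$ as $T_e(a)$ if this is not $\bot$,
and as $T_{e-1}(a)$ otherwise.

We prove that the following invariants hold throughout epoch $e$.
\begin{description}
\item[\pv{Ta:}] Word $x$ of $D_e^i$, for $x$ below the length, equals
$\Delta_{e-1}^i(x)$ if this is defined, and $\sv{table}[xS+i]$ otherwise.
\item[\pv{Co1:}] $\pv{home}(a)=c\ne\bot\ \Rightarrow\ \sv{val}[c]=\sv{X}(a)$.
\item[\pv{Co2:}] $a\notin R_{e-1}\ \land\ T_e(a)=\bot\ \Rightarrow\
M_e(a)=\sv{X}(a)$.
\end{description}
Lemma \ref{pin} shows that line 5 acts on $\pv{home}(a)$. By \pv{Co1}, it then
gives the result that the specification prescribes. Every operation can thus
be linearized at this instruction.

\subsection{Tries and cells}

\begin{lemma}\label{tags}
Procedure \pv{fill} takes $O(1)$ steps. The trie $T_e$ is empty when epoch $e$
starts, and an entry of it, once made, is unchanged until the end of epoch
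$e+1$. When epoch $e$ ends, every shard has a winner, whose lines 20--24 were
executed within epoch $e$. The overlays $\Delta_e^i$ and the log entries for
$e$ remain intact during epoch $e+1$.
\end{lemma}

\begin{proof}
A successful CAS in \pv{fill} raises the tag, so the word never regains an
earlier content. Consider such a word in copy $e\bmod2$ during epoch $e$. A
late CAS with an older guard expects a content that was read before epoch $e$.
It can therefore succeed only as the first change of the word in this epoch.
Any other change sets the tag to $e$. Hence \pv{fill} makes at most three
iterations.

Under guard $e$, a node is offered at most once, and it receives entries with
tag $e$ only after it has been linked into $T_e$. So $T_e$ is a tree that
grows from empty. Copy $e\bmod2$ is reused only under guards of at least
$e+2$. The helper that ends epoch $e$ has passed line 18, so every
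$\sv{win}_e[i]$ has been filled during epoch $e$. This was done in line 25, by
a helper that does not write to that overlay again under guard $e$.
\end{proof}

\begin{lemma}\label{cells}
Suppose that a call $\pv{locate}(a)$ with guard $e$ reaches line 15 with cell
$c$. From its access to $\sv{stamp}[c]$ in line 13 or 14 until the end of
epoch $e+1$, the cell belongs to $a$ without interruption, and
$\sv{stamp}[c]\ge e$.
\end{lemma}

\begin{proof}
We use induction on $e$. The access takes place in epoch $e$. In line 14 it
sets the stamp to $e$. In line 13, the cell was entered in $T_{e-1}$ by a call
with guard $e-1$. By induction it belongs to $a$ and has stamp at least $e-1$,
so the stamp is at least $e$ after the CAS. In both cases the stamp can only
grow until the cell is freed. Freeing therefore requires an inspection with
guard at least $e+2$.
\end{proof}

It follows that different addresses have different homes, and that line 14
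never writes to a home. We call an operation \emph{pending} from the end of
line 3 until its instruction in line 5.

\begin{lemma}\label{pin}
Line 5 always finds a cell $c$ in $\sv{reply}[p]$. If the instruction for
address $a$ is executed in epoch $e$, then $c=\pv{home}(a)$ at that moment.
Moreover, either $T_e(a)\ne\bot$ at that moment, or $a\in R_{e-1}$ and the
operation has been pending since before epoch $e$.
\end{lemma}

\begin{proof}
A completed call $\pv{serve}(p)$ that starts after line 3 leaves a cell in
$\sv{reply}[p]$. If both calls in line 4 are abandoned, a whole epoch has
passed since line 3. The helper that ended it has then completed such a call
in line 16.

Let $g$ be the guard of the call that wrote $(s,c)$ to $\sv{reply}[p]$. This
word was $(s,\bot)$ from line 7 of that call until its CAS. The operation was
therefore pending in epoch $g$, the call read the right address $a$, and it
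found $T_g(a)=c$ during epoch $g$. If $e=g$, we are done.

Otherwise, let $g<g'\le e$ and assume inductively that $T_{g'-1}(a)=c$ at the
end of epoch $g'-1$. Every call $\pv{locate}(a)$ with guard $g'$ that reaches
line 15 then offers $c$, so $T_{g'}(a)\in\{\bot,c\}$. If $g'<e$, we have
$\sv{ann}[p]=a$ throughout epoch $g'$. The helper that ends this epoch has
completed $\pv{serve}(p)$ in it, so $T_{g'}(a)=c$ at its end. We conclude that
$T_{e-1}(a)=c$ at the end of epoch $e-1$ and that $T_e(a)\in\{\bot,c\}$.
\end{proof}

\subsection{Proof of the invariants}

\begin{proof}[Proof of Ta]
In epoch $2$ the overlays $\Delta_1^i$ are empty and \sv{table} is not
written. Assume \pv{Ta} for epoch $e$, and let $j$ be the winner of shard $i$
in that epoch. Then $j$ simulates $D$ faithfully from state $D_e^i$, and the
records of $\Delta_e^i$ agree with $D_{e+1}^i$.

Let $x$ be below the length of $D_{e+1}^i$ and not in $\Delta_e^i$. The
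updates of $j$ did not write word $x$. By \pv{Ax1}, this word also exists in
$D_e^i$, with the same content $v$. By line 24, the index $y=xS+i$ is not in
the set $H$ of $j$. Consider a write to $\sv{table}[y]$ after $j$ has finished
line 21 and before epoch $e+1$ ends. We distinguish its possible guards.
\begin{enumerate}
\item The guard is below $e$. The writer then set its word of \sv{haz} to $y$
before epoch $e$ and has not changed it since. This gives $y\in H$, a
contradiction.
\item The guard is $e+1$. This is impossible, since $x$ is not in
$\Delta_e^i$.
\item The guard is $e$. The word written is then $\Delta_{e-1}^i(x)=v$.
\end{enumerate}
So all these writes store $v$. Moreover, $\sv{table}[y]=v$ holds when $j$
finishes line 22. This follows from the write of $j$ if $x$ is in
$\Delta_{e-1}^i$, and from \pv{Ta} for epoch $e$ otherwise. Hence
$\sv{table}[y]=v$ throughout epoch $e+1$.
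\end{proof}

In particular, a lookup in line 12 that is not abandoned yields $M_e(a)$.

\begin{proof}[Proof of Co1 and Co2]
Both hold initially. By Lemmas \ref{tags} and \ref{cells}, only three kinds of
step in epoch $e$ can threaten them.

\emph{The instruction of line 5.} By Lemma \ref{pin}, it changes
$\sv{val}[\pv{home}(a)]$ and $\sv{X}(a)$ in the same way, and the antecedent
of \pv{Co2} is false for $a$. Other addresses are not affected.

\emph{A CAS that sets $T_g(a)$ to $c$, where $g\in\{e-1,e\}$.} This cannot
violate \pv{Co2}. Consider the last moment of epoch $g$ before the CAS. At
that moment $T_g(a)=\bot$, and the calling thread has performed all its
accesses before line 15. We claim that $\sv{val}[c]=\sv{X}(a)$ holds then.
If $c$ was found in line 11, then $c=T_{g-1}(a)=\pv{home}(a)$ and \pv{Co1}
applies. Otherwise line 11 found $\bot$, so $a\notin R_{g-1}$. The new cell
has not been a home since line 14, and so $\sv{val}[c]=M_g(a)=\sv{X}(a)$ by
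\pv{Co2}.

For $g=e$, the claim gives \pv{Co1}. For $g=e-1$, the CAS changes
$\pv{home}(a)$ only if $T_e(a)=\bot$. In that case $a$ has had no home so far
in epoch $e$. By Lemmas \ref{cells} and \ref{pin}, neither $\sv{X}(a)$ nor
$\sv{val}[c]$ has changed since the moment considered.

\emph{The increment of} \sv{epoch}. An address in $R_e$ keeps its home, and
\pv{Co2} is void for it. An address $a\notin R_e$ has no home afterwards, and
we must show that $M_{e+1}(a)=\sv{X}(a)$. Let $j$ be the winner of its shard.
By Lemma \ref{pin}, an instruction on $a$ in epoch $e$ comes from an operation
that has been pending since before that epoch. If this operation were still
pending when $j$ finishes line 16, then $j$ would have located $a$, contrary
to $a\notin R_e$. So $\sv{X}(a)$ is constant from that moment until the end of
the epoch.

By \pv{Co1}, every pair for $a$ in the batch of $j$ carries this value. If
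there is such a pair, we are done. If there is none, then $a\notin R_{e-1}$,
since every address of $R_{e-1}$ was logged and entered before epoch $e$. In
that case $M_{e+1}(a)=M_e(a)=\sv{X}(a)$ by \pv{Co2}.
\end{proof}

\subsection{Absence of memory loss}\label{memory}

\begin{lemma}\label{area}
A control area of $O(tZ)$ words suffices, and all counters are $O(tN)$. During
epoch $e$, at most $S\ell+2P$ words of \sv{table} are in use, where $\ell$ is
the greatest length of the states $D_e^i$.
\end{lemma}

\begin{proof}
Consider the operations of one client that use guard $e$. At most one of them
read a value below $e$ in line 1. By line 2, at most $B$ of them read $e$. A
client thus makes at most $2B+2$ calls of \pv{locate} with guard $e$, and a
helper at most $P$. The tries $T_e$ and the logs therefore need $O(PBK)$
words, and the logs for one value of $e$ have $O(PB)$ entries in all. By
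\pv{Ax2}, a pass creates $O(PBtw)$ overlay records, each of which needs $O(K)$
words of trie. All overlays together thus need
$O(P^2BKtw)=O(P^5K^3tw)=O(tZ)$ words.

For the cells, let $\Gamma=O(PB)$ bound the number of calls of \pv{locate}
with two given guard values. Divide the inspections of a thread into rounds.
A round inspects the $y$ cells that are in the queue at its first inspection,
which takes place in some epoch $g$. Each of these cells received a stamp of
at most $g$ in line 14. If the round retains it, its stamp has reached at
least $g-1$. Stamps grow by one at a time, so a retained cell has been stamped
by a call with guard $g-1$ or $g$. Hence at most $\Gamma$ cells are retained.
At most $y/2+2$ cells are added before the next round starts. By induction
$y\le2\Gamma+4$, so $O(PB)$ cells per thread suffice. The remaining variables,
including the batches, take $O(P^2B+Ptw)$ words.

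One operation increments \sv{epoch} at most $h+1$ times, which bounds the
counters. Under guard $e$, $\sv{table}[xS+i]$ is accessed only for $x$ below
the length of $D_e^i$. The proof of \pv{Ta} relies on no other words during
epoch $e$. Each of the $2P$ threads can have one late access outstanding.
\end{proof}

\section{Correctness (Progress)}\label{progress}

\subsection{The easy part of progress}

By \pv{Ax2} and Lemma \ref{tags}, a call of \pv{serve} takes $O(tw)$ steps.
The counts in the proof of Lemma \ref{area} show that a pass takes
$O(S\tau+PBtw)=O(tZ)$ steps. The loop of line 2 lasts at most for the rest of
the current pass and one further pass. Together with Section \ref{safety},
this proves Theorem \ref{main}(a).

\subsection{What the adversary can observe}

For part (b), we fix the coins of the adversary, so that it is deterministic.
We call the following variables \emph{hidden}: $f$, \sv{table}, \sv{haz}, the
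logs, the overlays, and the private variables that are used only in blocks.
The other variables are \emph{visible}.

No hidden variable is accessed outside the blocks, and no visible shared
variable is written inside them. The only result that leaves a block is $v$ in
line 12. It is used only if the check after the block succeeds and line 11
found $\bot$. In that case $a\notin R_{e-1}$, so by \pv{Co2} it is the value
that $\sv{X}(a)$ had at the start of epoch $e$.

Consider the variant of the algorithm in which every block merely idles for
its budget, and in which this value of $v$ is supplied for free. We call the
run of the adversary against this variant the \emph{skeleton}. It is a single
fixed run, which does not depend on $f$ or on the coins of $D$. By induction
on the steps, the real run agrees with the skeleton until some block overruns.
The agreement covers the schedule, the calls and results, \sv{X}, the visible
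shared variables, and the control flow outside the blocks.

\subsection{The length of an epoch}

\begin{lemma}\label{work}
For any $\lambda=\Theta(t)$ and $\tau=\Theta(tb)$, one can choose
$h=\Theta(t)$ such that, in the skeleton, at most $B$ operations overlap any
epoch and every operation takes $O(t)$ steps.
\end{lemma}

\begin{proof}
We count the steps of all helpers during epoch $e$. A helper with an older
guard abandons its pass within $O(\tau)$ steps. After that it makes at most
one pass in this epoch. Apart from the merges, a pass costs $O(P\lambda+S)$
steps.

Line 17 causes at most $S$ merges in all. When the first helper finishes line
17, every shard has been claimed. Any shard without a winner is then still
being treated by the helper that claimed it, so there are at most $P$ such
shards. Line 18 therefore causes at most $P^2\le S$ merges. The total is
\[ O(P\tau+P^2\lambda+PS+S\tau)\le CBt \]
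for a constant $C$ that does not depend on $h$.

Take $h=2Ct$, rounded up. An operation that begins and ends within the epoch
contributes at least $h$ helper steps, so there are at most $B/2$ of these. At
most $2P\le B/2$ other operations overlap the epoch. Consequently \pv{count}
never exceeds $B$, and an operation takes $O(\lambda+h)$ steps.
\end{proof}

\subsection{The absence of overruns}

\begin{lemma}\label{balance}
Give the addresses fixed weights in $[0,1]$ with sum at most $W$. With
probability at least $1-8S(2\kappa^2/K^2)^{\kappa/2}$, every shard has weight
at most $W/S+K(\sqrt{W/S}+2)$.
\end{lemma}

\begin{proof}
The weight $Y$ of a shard is a sum of $\kappa$-wise independent variables in
$[0,1]$, one for each quotient. An address falls in the shard with probability
at most $1/S+1/\pi$. Since $\pi\ge U$, the mean $\mu$ of $Y$ is at most
$W/S+1$. For such sums and even $\kappa\ge4$, Bellare and Rompel \cite{BR}
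proved that
\[ \Pr[\,|Y-\mu|\ge A\,]\le 8\bigl((\kappa\mu+\kappa^2)/A^2\bigr)^{\kappa/2}. \]
Take $A=K(\sqrt{W/S}+1)$, so that $A^2\ge K^2\max(\mu,1)$, and sum over the
shards.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We first choose $f$, and then the coins of $D$.

\emph{The choice of $f$.} For each epoch $e$ of the skeleton, we apply Lemma
\ref{balance} twice. First, let $\omega_e(a)$ count the calls $\pv{locate}(a)$
with guard $e$ that reach line 12. A thread makes at most one such call,
because afterwards either $T_e(a)\ne\bot$ or the epoch is over. Hence
$\omega_e(a)\le2P$. By Lemma \ref{work}, these numbers add up to at most
$2B+P^2\le3B$. With the weights $\omega_e(a)/2P$, the lemma shows that the
logs for $e$ and any one shard have at most
\begin{equation}\label{load}
3b+K\sqrt{6Pb}+4PK\le8b
\end{equation}
entries. Second, give weight $1$ to the $n_e$ addresses that have a value in
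\sv{X} at the start of epoch $e$. Every shard contains at most
\begin{equation}\label{size}
n_e/S+K(\sqrt{n_e/S}+2)
\end{equation}
of them. There are $O(tN)$ epochs, and $K\ge N^{\delta/4}$. For a sufficiently
large constant $\kappa$, all these bounds therefore hold with probability at
least $1-N^{-\gamma}/2$. Fix an $f$ for which they hold.

\emph{The coins of $D$.} Logging is the first action of the block in line 12,
and line 20 is the first action of the block in \pv{merge}. Neither reads
anything that depends on $D$. We can therefore add these actions to the
skeleton, at the start of their blocks. Their timing and their results are
determined by the skeleton and $f$. This gives every merge a fixed batch of at
most $8b$ pairs, which we take to be empty if line 20 is abandoned.

With every merge, associate the sequence that consists of the batches of the
winners of its shard in earlier epochs, followed by its own batch. Cut it off
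where it would exceed the capacity $m^*$. These are $O(StN)=O(N^4)$ fixed
sequences, each of $O(btN)\le N^4$ updates. Give every triple of a helper, an
epoch and a shard its own random tape. The winners are fixed by the skeleton,
so the coins used along each sequence are independent and unbiased. Thus, with
probability at least $1-N^{-\gamma}/2$, the conclusion of \pv{Ax3} holds for
all these sequences and for the $S$ initial states. Assume that it does.

\emph{The real run.} Consider the real run up to the first overrun, if there
is one. It agrees with the skeleton, and its batches are the ones just fixed.
By \pv{Co2}, $M_e$ agrees outside $R_{e-1}$ with the map \sv{X} at the start
of epoch $e$. All addresses of $R_{e-1}$, and all addresses updated under
guard $e$, occur in the logs for $e-1$. The number of items in $D_e^i$, and at
any stage of a merge from it, is therefore at most the sum of (\ref{load}) and
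(\ref{size}). At every moment of epoch $e$ we have $n_e\le n+B$, by Lemma
\ref{work}. The sum is thus at most
\[ n/S+b+K\sqrt{n/S}+K\sqrt b+2K+8b\ \le\ m(n)\ \le\ m^* . \]
So the cut-offs play no role. All lookups and updates take at most $t$ steps
of $D$, and every $D_e^i$ has length at most $\sigma(m(n))$.

A step of $D$ is simulated in $O(1)$ steps. The block in line 12 therefore
needs $O(t)$ steps. In a merge, lines 20, 21 and 24 take $O(P+b)$ steps, line
22 treats at most $8bt+P$ records, and line 23 simulates at most $8bt$ steps.
This is $O(tb)$ in all. The constants in these bounds do not depend on
$\lambda$, $\tau$ or $h$. We choose $\lambda$ and $\tau$ above these bounds,
and then $h$ by Lemma \ref{work}.

With this choice there is no first overrun, and the whole run agrees with the
skeleton. Lemma \ref{work} gives the time bound, and Lemma \ref{area} gives
the space bound.
\end{proof}

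\subsection{The two hash tables}

The two sequential tables that we use answer queries in worst-case constant
time, but meet their other bounds only with high probability. To obtain
\pv{Ax2}, we let an update run for its allotted time while recording the words
that it overwrites. If it exceeds its time or space, we restore these words.
This update and all later ones then go to a binary trie at the end of the
memory, which lookups consult first. Every operation now takes $O(t+w)$ steps.
If a single update fails with probability at most $N^{-\gamma-9}$, then
\pv{Ax3} follows by a union bound.

\begin{proof}[Proof of Theorem \ref{open}]
Bender, Kuszmaul and Zhou \cite[Theorem 5.1]{BKZ} give an open-addressed table
that keeps its $m$ current items in exactly $m$ consecutive slots. It uses
$O(1)$ hash functions of constant independence. Queries take $O(1)$ time in
the worst case. An insertion or deletion takes $O(1)$ time with probability
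$1-O(m^{-\beta})$, for any prescribed constant $\beta$.

We store $m$ and the hash functions in $O(1)$ further words. During the set-up
we insert $K$ dummy items, with the unused keys $U/S,\dots,U/S+K-1$. Then
always $m\ge N^{\delta/4}$, and a constant $\beta$ makes failures sufficiently
rare. This gives a dictionary $D$ with $t=O(1)$, $m^*=\infty$ and
$\sigma(m)=m+K+O(1)$. The result follows from Theorem \ref{main}, since
\[ S\,\sigma(m(n))=n+K\sqrt{nS}+O(B)=n+O(\sqrt{nZ}+Z). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{succinct}]
Choose $\delta$ such that $N^\delta\le n^{1/12}$, so that $Z\le n^{11/12}$.
Put $m^*=\lceil m(n)\rceil$ and $u=U/S$. Then $Sm^*=n+O(n^{23/24})$,
$m^*=n^{\Theta(1)}$ and $u=(m^*)^{1+\Theta(1)}$.

For these parameters, Bender, Farach-Colton, Kuszmaul, Kuszmaul and Liu
\cite{BFKKL} give a table of capacity $m^*$ with worst-case constant query
time. With high probability in $m^*$, its updates take $O(k)$ time and it uses
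\[ \log_2\binom{u}{m^*}+m^*\nu+O(m^*\log^{(k)}m^*) \]
bits. (We lower $k$ to $\log^*m^*$ if necessary.) Its memory consists of
polylogarithmically many slabs at a time \cite[Section 2.4]{BFKKL}. We page
these on demand into one array of fixed length, with pages of about
$\sqrt{m^*}$ words. This costs a constant factor in time and $o(m^*)$ bits,
and gives a dictionary $D$ with $t=O(k)$ and constant $\sigma$.

Now apply Theorem \ref{main}. We have
\[ S\log_2\binom{u}{m^*}\le\log_2\binom{U}{Sm^*}
\le\log_2\binom{U}{n}+(Sm^*-n)\log_2U . \]
The excess $(Sm^*-n)(\nu+\log_2U)$ is $o(n)$, and the $O(kZ)$ further words
also take $o(n)$ bits.
\end{proof}

\section{Conclusions}\label{conclusions}

A sequential dictionary that satisfies \pv{Ax1}--\pv{Ax3} can be shared
wait-free, with no synchronization bits in its memory and, with high
probability, a constant factor in time. For runs of at most $N$ operations,
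secret random bits, and tables much larger than $P^5N^\delta$, this yields a
resizable table with constant time per operation and load factor $1-o(1)$.

We have not tried to minimize the exponent of $P$ or the constants, and we
make no claim about practical speed. We leave open whether the counters can be
recycled at constant cost, and whether the same bounds can be reached against
a scheduler that knows the hash functions. Unlike the proof in \cite{GGH},
ours has not been checked mechanically.

\end{document}
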